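# Lower Bounds for Deviated Paths of Set-Limited Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's Greedy Path-Following Method starts at an arbitrary interior point and tracks a deviated path of a proper $\varkappa$-set-limited function. Its known complexity bound grows as $\sqrt{\kappa_0}$, where $\kappa_0$ depends on the starting point. We study how far this bound can be improved. For $\varkappa\ge4$, $\kappa_0\ge2\varkappa$ and $L\ge1$, the worst-case number of iterations for dividing the gap by $e^L$ is $\Theta(\sqrt{\kappa_0L}+\sqrt\varkappa\,L)$. Next, we construct a linear program with $O(n)$ inequalities and $O(n)$-bit coefficients, on which the square root of $\kappa_0$ appears for *every* proper set-limited function and *every* starting point with gap at least one. Any curve reaching a gap of order $n^{-2}$ within the $\sigma$-neighborhood of the path needs $\Omega\big(p^{-1}\min\{2^n,\sqrt{\kappa_0/(n(\varkappa+\sigma))}\}\big)$ polynomial arcs of degree $p$. Finally, for any prescribed bound on $\varkappa+\sigma$, we give a linear program with $O(n)$ inequalities and exponentially long coefficients, on which a certain accuracy requires $2^{n-5}/p$ arcs from every such starting point.

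**Keywords** Convex optimization · Interior-point methods · Set-limited functions · Lower complexity bounds

**Mathematics Subject Classification** 90C25 · 90C05 · 90C51

## 1 Introduction

**Motivation** Consider the problem
$$c_*=\min_{x\in Q}\langle c,x\rangle \tag{1}$$
with an optimal solution $x^*$, and call $v(x)=\langle c,x\rangle-c_*$ the *gap* of the point $x$. In [11], Nesterov relaxed two standard requirements of interior-point theory. First, the barrier is replaced by a *proper $\varkappa$-set-limited function*. This is a self-concordant function $F$ with $\operatorname{dom}F=\operatorname{int}Q$ such that
$$\langle\nabla F(x),z-x\rangle\le\varkappa,\qquad x\in\operatorname{int}Q,\ z\in Q. \tag{2}$$
Any $\nu$-self-concordant barrier qualifies with $\varkappa=\nu$. Second, the central path is replaced by the *deviated path* $x(\cdot)$, issued from an arbitrary point $x_0\in\operatorname{int}Q$:
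$$\nabla F(x(t))=\nabla F(x_0)-tc,\qquad t\ge0. \tag{3}$$
His Greedy Path-Following Method tracks this path and divides the gap by $e^L$ in $O(\sqrt{\kappa_0}\,(L+\ln\kappa_0))$ iterations, where
$$\kappa_0=2\varkappa+\langle\nabla F(x_0),x_0-x^*\rangle. \tag{4}$$

The value $\kappa_0$ can be as large as the inverse distance from $x_0$ to the boundary, whereas the classical two-stage scheme pays only for the logarithm of this quantity. One could hope to remove $\sqrt{\kappa_0}$ by a better analysis, by a better function from the new class, or by long curved steps. One could also hope that a well-chosen starting point avoids the known bad examples for the central path. We answer these questions as follows.

1. The bound improves to $O(\sqrt{\kappa_0L}+\sqrt\varkappa\,L)$, and no further. A single planar problem attains this order for all $\varkappa\ge4$, $\kappa_0\ge2\varkappa$ and $L\ge1$ (Theorems 3.1 and 3.2).

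2. On an explicit linear program with $10n+11$ inequalities, following the path by arcs of degree $p$ in a neighborhood of width $\sigma$ takes at least
$$\frac{2^{-15}}{p}\min\Big\{2^n,\sqrt{\frac{\kappa_0}{n(\varkappa+\sigma)}}\Big\}$$
arcs to reach a gap of order $n^{-2}$. This holds for all $F$ and all $x_0$ with $v(x_0)\ge1$ (Theorem 4.1).

3. Given a bound on $\varkappa+\sigma$, we can add $5n+5$ inequalities with exponentially long coefficients, so that $2^{n-5}/p$ arcs are needed to reach a certain positive gap. This holds for all $F$ obeying the bound and all $x_0$ with $v(x_0)\ge1$, whatever the value of $\kappa_0$ (Theorem 4.2).

These lower bounds concern methods that keep to the neighborhood of one deviated path. They do not restrict what can be gained by changing the path during the run.

For the logarithmic barrier, deviated paths are the affine-scaling trajectories [1]. Megiddo and Shub [9] showed that some of them, started close enough to the boundary, pass near all vertices of the Klee–Minty cube. Theorem 4.1 covers all barriers and all starting points with gap at least one, and it has the correct exponent of $\kappa_0$.

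Exponential lower bounds for the *central* path were obtained in [2] for the logarithmic barrier, and in [3, 13] for general self-concordant barriers. At the other extreme, as $\nabla F(x_0)$ grows, a deviated path resembles a path of the shadow simplex method. Black [6], and Black and Xue [7], constructed linear programs on which all admissible shadows give exponentially long paths. These results count vertices, and do not estimate the work of an interior-point method at a finite $\kappa_0$. Theorem 4.2 treats both extremes, and all paths between them, on one instance.

Our upper bound refines the Cauchy–Schwarz argument of [11]. Dvurechensky and Nesterov [8] obtained an estimate of a similar form for minimizing a self-concordant function.

**Contents** Section 2 defines a wide neighborhood of the deviated path and shows that (2) confines it to a region described by $Q$ and $\nabla F(x_0)$. In Sect. 3, we find the exact worst-case complexity of the greedy method. The two linear programs are constructed in Sect. 4.

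**Notation and Generalities** Throughout, $Q$ is a closed convex set with nonempty interior and no straight lines, $c\ne0$, and $F$ is a proper $\varkappa$-set-limited function for $Q$. Then $\varkappa\ge1$ [11], and $\kappa_0\ge\varkappa$ by (2). If (1) has several solutions, $x^*$ is any of them. We write $\|\cdot\|_x$ for the norm defined by $\nabla^2F(x)$, and $\|\cdot\|_x^*$ for its dual. The unit ball of the $\ell_\infty$-norm is denoted by $B$. As in [11], a label such as **T.1.5** points to Theorem 4.1.5 of [10].

Integration of (2) along a segment gives
$$F(x+\lambda(z-x))\le F(x)-\varkappa\ln(1-\lambda),\qquad x\in\operatorname{int}Q,\ z\in Q,\ 0\le\lambda<1. \tag{5}$$
It also follows from (2) that $\langle\nabla F(x),h\rangle\le0$ for every recession direction $h$ of $Q$. By **T.1.5**,
$$x+h\notin\operatorname{int}Q\quad\Longrightarrow\quad\|h\|_x\ge1. \tag{6}$$
In particular, $\|c\|_x^*\le v(x)$. Put
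$$D(x)=F(x)-F(x_0)-\langle\nabla F(x_0),x-x_0\rangle,\qquad f_t(x)=t\,v(x)+D(x).$$
The function $f_t$ is self-concordant and nonnegative. Hence it has a unique minimizer (**T.1.11**, **T.1.12**), which is $x(t)$. The gap $v(x(t))$ is continuous and decreasing in $t$.

Fix $\beta\in(0,1-\frac{\sqrt3}2)$ and $\gamma=\frac{\sqrt\beta}{1+\sqrt\beta}-\beta$. Then $\gamma>\beta$ and $\beta+\gamma<\frac13$. The Greedy Path-Following Method sets $t_0=0$ and iterates
$$t_{k+1}=t_k+\frac{\gamma}{\|c\|^*_{x_k}},\qquad x_{k+1}=x_k-[\nabla^2F(x_k)]^{-1}\nabla f_{t_{k+1}}(x_k). \tag{7}$$
We use the following facts from Lemma 3.1 of [11] and from Theorem 3.1 of [11] with its proof (here $\frac65$ bounds $\frac{1-\beta}{1-2\beta}$):
$$\|\nabla f_{t_k}(x_k)\|^*_{x_k}\le\beta,\qquad t\,v(x(t))\le\kappa_0,\qquad v(x_k)\le\tfrac65\,v(x(t_k)). \tag{8}$$
The first of them implies
$$(\gamma-\beta)\|c\|^*_{x_k}\le v(x_k)-v(x_{k+1})\le(\gamma+\beta)\|c\|^*_{x_k}. \tag{9}$$

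## 2 Wide Neighborhoods of the Deviated Path

Each point of the deviated path minimizes $D$ among the points with the same gap. We allow an error in this property.

**Definition 2.1** For $\sigma\ge0$, the *$\sigma$-neighborhood* of the deviated path is the set
$$\mathcal N_\sigma=\{x\in\operatorname{int}Q:\ D(x)\le D(z)+\sigma\ \text{ for all } z\in\operatorname{int}Q \text{ with } v(z)=v(x)\}.$$
We always write $\rho=\varkappa+\sigma$.

This set contains every $x$ such that $f_t(x)\le\min f_t+\sigma$ for some $t\ge0$. Thus, $\sigma=O(1)$ covers short-step methods, and $\sigma=O(\varkappa)$ covers the usual functional neighborhoods of long-step methods.

**Lemma 2.1** *The polygonal line through the iterates of method (7) lies in $\mathcal N_1$.*

*Proof* By (8), the Newton decrement of $f_{t_{k+1}}$ is less than $\frac13$ both at $x_k$ and at $x_{k+1}$. By **T.1.13**, both points minimize this function with error at most $-\frac13-\ln\frac23<1$. By convexity, so does every point of the segment between them. □

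The next lemma is our only source of information about $\mathcal N_\sigma$.

**Lemma 2.2** *Let $x\in\mathcal N_\sigma$, $z\in Q$ and $v(z)=v(x)$. Then*
$$\langle\nabla F(x_0),z-x\rangle\le2\rho. \tag{10}$$
*If, in addition, $\langle\nabla F(x_0),z-x\rangle\ge-1$, then every affine function $\ell$ that is nonnegative on $Q$ satisfies*
$$\ell(z)\le e^{\rho+3}\,\ell(x). \tag{11}$$

*Proof* Let $\phi(\lambda)=F(x+\lambda(z-x))$. Comparing $x$ with the point $\frac12(x+z)$ in Definition 2.1, we get
$$\tfrac12\langle\nabla F(x_0),z-x\rangle\le\sigma+\phi(\tfrac12)-\phi(0). \tag{12}$$
By (5), $\phi(\frac12)-\phi(0)\le\varkappa\ln2$. This proves (10).

For (11), we may assume that $\ell(z)>\ell(x)$. Then $\ell$ is nonconstant, so it is positive on $\operatorname{int}Q$. Put $\alpha=\ell(x)/(\ell(z)-\ell(x))$. Since $\ell$ vanishes at $x-\alpha(z-x)$, relation (6) gives $\phi''(\lambda)\ge(\lambda+\alpha)^{-2}$. Also, $\phi'(\frac12)\le2\varkappa$ by (2). Therefore,
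$$\phi'(\lambda)\le2\varkappa+2-\frac1{\lambda+\alpha},\qquad 0\le\lambda\le\tfrac12.$$
Integrating this inequality and using (12), we obtain $\ln(1+\frac1{2\alpha})\le\rho+\frac32$. Hence $\ell(z)/\ell(x)=1+\frac1\alpha\le2e^{\rho+3/2}\le e^{\rho+3}$. □

In order to include high-order predictors, we work with curved trajectories.

**Definition 2.2** An *$(N,p)$-curve* is a continuous curve made of $N$ arcs, each parameterized by polynomials of degree at most $p$. It *descends from $v'$ to $v''$* if its first point has gap at least $v'$ and its last point has gap at most $v''$.

By Lemma 2.1, $N$ iterations of (7) produce an $(N,1)$-curve in $\mathcal N_1$.

**Lemma 2.3** *Let $\ell$ be an affine function and $v^{(0)}>\dots>v^{(M)}$. Suppose that $(-1)^i\ell(x)>0$ for all $x\in\mathcal N_\sigma$ with $v(x)=v^{(i)}$, $i=0,\dots,M$. Then every $(N,p)$-curve in $\mathcal N_\sigma$ descending from $v^{(0)}$ to $v^{(M)}$ has $Np\ge M$.*

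*Proof* The first moments at which the curve attains the gaps $v^{(i)}$ increase with $i$. Between two consecutive moments, take the first zero of $\ell$ on the curve. It is preceded by nonzero values, so it lies on an arc where $\ell$ is a nonzero polynomial. Each arc carries at most $p$ such zeros. □

## 3 Exact Complexity of the Greedy Path-Following Method

The analysis in [11] uses the estimate $v(x(t))\le\kappa_0/t$ at every scale of $t$. When $\kappa_0\gg\varkappa$, this estimate cannot be tight at many scales.

**Lemma 3.1** *For all $T\ge0$ and $L\ge0$, we have*
$$\int_0^Tv(x(t))\,dt\le Te^{-L}v(x_0)+\kappa_0+\varkappa L. \tag{13}$$

*Proof* The function $t\mapsto\min f_t$ vanishes at zero and has derivative $v(x(t))$. So the integral equals $\min f_T$. Take $z=x_0+\lambda(x^*-x_0)$ with $\lambda=1-e^{-L}$. Then $v(z)=e^{-L}v(x_0)$. By (5) and (4), $D(z)\le\varkappa L+\lambda(\kappa_0-2\varkappa)\le\varkappa L+\kappa_0$. □

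**Theorem 3.1** *Let $L>0$. If the iterates of (7) satisfy $v(x_N)\ge e^{-L}v(x_0)$, then*
$$N\le2\sqrt{\frac{L(\kappa_0+\varkappa L)}{\gamma(\gamma-\beta)}}. \tag{14}$$
*Moreover, for any $\sigma>0$, there is a polygonal line in $\mathcal N_\sigma$ from $x_0$ to a point with gap $e^{-L}v(x_0)$, whose number of segments is at most*
$$1+\tfrac32L+2\sqrt{L(\kappa_0+\varkappa L)/\sigma}. \tag{15}$$

*Proof* Denote $v_k=v(x_k)$. By (9), $(t_{k+1}-t_k)(v_k-v_{k+1})\ge\gamma(\gamma-\beta)$. Hence the Cauchy–Schwarz inequality gives
$$\gamma(\gamma-\beta)N^2\le\sum_{k<N}\frac{v_k-v_{k+1}}{v_k}\cdot\sum_{k<N}(t_{k+1}-t_k)v_k. \tag{16}$$
The first sum is at most $\ln(v_0/v_N)\le L$. By (9) and (8), we have $v_k\le\frac32v_{k+1}\le\frac95v(x(t_{k+1}))$. So the second sum is at most $\frac95\int_0^{t_N}v(x(t))\,dt$. Since $t_Ne^{-L}v_0\le t_Nv_N\le\frac65\kappa_0$, inequality (13) bounds it by $\frac95(\frac{11}5\kappa_0+\varkappa L)\le4(\kappa_0+\varkappa L)$. This proves (14).

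For the second claim, write $V(t)=v(x(t))$ and define $T$ by $V(T)=e^{-L}v_0$. Starting from $\tau_0=0$, let $\tau_{i+1}$ be the largest $t\in[\tau_i,T]$ such that
$$(t-\tau_i)(V(\tau_i)-V(t))\le\sigma,\qquad V(t)\ge\tfrac12V(\tau_i).$$
Since $x(\tau_{i+1})$ minimizes $f_{\tau_{i+1}}$, we have
$$f_{\tau_i}(x(\tau_{i+1}))-f_{\tau_i}(x(\tau_i))\le(\tau_{i+1}-\tau_i)(V(\tau_i)-V(\tau_{i+1}))\le\sigma.$$
Hence the segment $[x(\tau_i),x(\tau_{i+1})]$ lies in $\mathcal N_\sigma$.

At each step with $\tau_{i+1}<T$, one of the two defining conditions is an equality. For the second condition, this happens at most $L/\ln2\le\frac32L$ times. If it happens $N_1$ times for the first one, then, as in (16),
$$\sigma N_1^2\le L\cdot2\int_0^TV(t)\,dt\le2L(2\kappa_0+\varkappa L).\qquad\square$$

Both estimates are attained on the epigraph form of the problem of minimizing $e^{|u|}-1$:
$$\min\{v:\ (v,u)\in\mathbb R^2,\ v\ge e^{|u|}-1\}. \tag{17}$$

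**Theorem 3.2** *In problem (17), let $x_0=(e^L,u_0)$ be any interior point with $L\ge1$.*

1. *For any proper $\varkappa$-set-limited $F$ and any $\sigma\ge0$ such that $\kappa_0\ge14\rho L$, every polygonal line in $\mathcal N_\sigma$ descending from $e^L$ to $1$ has at least $\frac1{15}\sqrt{\kappa_0L/\rho}$ segments.*

2. *Let $\varkappa\ge4$ and*
$$F(v,u)=-\tfrac\varkappa4\big[\ln(\ln w-u)+\ln(\ln w+u)+2\ln w\big],\qquad w=1+v.$$
*Then method (7) needs at least $\frac15\sqrt{L(\kappa_0+\varkappa L)}$ iterations to reach a gap of at most $1$. As $u_0$ varies, $\kappa_0$ takes all values in $[2\varkappa,\infty)$.*

*Proof* Denote $s=\partial_uF(x_0)$ and $w=1+v$. Here $x^*=0$, and $(1,0)$ is a recession direction. Since $|u_0|\le\ln(1+e^L)\le2L$, we get
$$\kappa_0\le2\varkappa+2L|s|. \tag{18}$$
In both parts, $\ln w$ has to decrease by at least $\ln\frac{1+e^L}2\ge\frac L2$.

1\. By (18), $|s|\ge\frac{3\kappa_0}{7L}\ge6\rho$. By (10), every point of $\mathcal N_\sigma$ satisfies
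$$|s|\ln w-2\rho\le su\le|s|\ln w.$$
Consider a segment in $\mathcal N_\sigma$ on which $\ln w$ changes by $\lambda\ge0$. Applying the left inequality at its midpoint and the right one at its ends, we obtain
$$\ln\cosh\tfrac\lambda2\le\frac{2\rho}{|s|}\le\frac13.$$
Since $\ln\cosh a>a^2/3$ on $(0,1]$, it follows that $\lambda<2$ and $\lambda^2\le24\rho/|s|\le56\rho L/\kappa_0$. So the number of segments is at least $\frac1{2\sqrt{56}}\sqrt{\kappa_0L/\rho}$, and $2\sqrt{56}<15$.

2\. The function $-\ln(\ln w-u)-\ln w$ is a 2-self-concordant barrier [12, Sect. 4.3.5]. Since $m=\varkappa/4\ge1$, our $F$ is a $\varkappa$-self-concordant barrier. By symmetry, assume that $s\ge0$.

Put $r_\pm=\ln w\pm u$. The first inequality in (8), applied to the direction $(0,1)$, shows that at every iterate
$$\Big|\frac m{r_-}-\frac m{r_+}-s\Big|\le\beta\Big(\frac m{r_-^2}+\frac m{r_+^2}\Big)^{1/2}\le\frac m{r_-}+\frac m{r_+}.$$
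Thus $m/r_-\ge s/2$. For any direction $h=(h_v,h_u)$, we conclude that
$$\|h\|^2_{x_k}\ge\Big(\frac m{r_-}+2m\Big)\frac{h_v^2}{w_k^2}\ge\lambda^2\frac{h_v^2}{w_k^2},\qquad\lambda=\sqrt{\frac{s+\varkappa}2}>1.$$
Hence $\|c\|^*_{x_k}\le w_k/\lambda$, and (9) gives $w_{k+1}\ge(1-\frac1{3\lambda})w_k\ge e^{-1/\lambda}w_k$. Therefore, the method needs at least $\lambda L/2$ iterations. By (18), $\kappa_0+\varkappa L\le3L(s+\varkappa)=6L\lambda^2$, and the bound follows from $2\sqrt6<5$.

Finally, $\kappa_0$ is continuous in $u_0$, and $\kappa_0\le2\varkappa$ at $u_0=0$. As $u_0\uparrow\ln w_0$, we have
$$\kappa_0=\frac m{r_-}\Big(u_0-\frac{w_0-1}{w_0}\Big)+O(1)\to\infty,$$
because $\ln w_0>1$. □

Thus, for fixed $\beta$, the worst-case complexity of (7) is $\Theta(\sqrt{\kappa_0L}+\sqrt\varkappa\,L)$ in the whole range $\varkappa\ge4$, $\kappa_0\ge2\varkappa$, $L\ge1$. For long steps, the match holds for each individual function. If $\sigma\ge\varkappa$ and $\kappa_0\ge14\rho L$, then the least number of segments in problem (17) is $\Theta(\sqrt{\kappa_0L/\sigma})$, by (15) and the first part of Theorem 3.2.

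## 4 Lower Bounds for Linear Programming

The boundary in (17) is curved and, away from the origin, smooth. So this example leaves open whether polyhedra with few facets are easier, and whether high-order predictors help.

By (10), each point of $\mathcal N_\sigma$ almost maximizes the linear form $\nabla F(x_0)$ on its section of $Q$. We have no control over the direction of this form. Hence we need a polyhedron on which the approximate maximizers of *every* large form oscillate. In this section, $n\ge5$ and $d=n+1$.

### 4.1 A Stable Oscillation

Let $\Lambda(\theta)=2\min\{\theta,1-\theta\}$ be the tent map, and let $\Lambda^j$ be its $j$th iterate. Denote $\Theta=\{i2^{-n}:0\le i\le2^n\}$ and
$$\zeta(\theta)=\big(4^{-j}\Lambda^j(\theta)\big)_{j=0}^n,\qquad 0\le\theta\le1.$$
This curve lies in the polytope
$$P=\Big\{\xi\in\mathbb R^d:\ 0\le\xi_0\le1,\quad-\tfrac1n\le\xi_j\le\tfrac12\min\{\xi_{j-1},\,4^{1-j}-\xi_{j-1}\},\ \ j=1,\dots,n\Big\}.$$
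The identity in the next lemma was used by Yarotsky [12]. Polyhedral descriptions of this kind appear in [4], and the underlying folding idea in [5]. We allow negative coordinates so that $P$ contains a cube of size of order $1/n$.

**Lemma 4.1** *For $\theta\in\Theta$, we have $\sum_j\zeta_j(\theta)=2\theta-\theta^2$. For $\xi\in P$, the vector $\xi^+=(\max\{\xi_j,0\})_{j=0}^n$ belongs to the convex hull of $\zeta(\Theta)$. In particular, $|\sum_j\xi_j|\le1$ on $P$.*

*Proof* For the first claim, iterate $n$ times the identity
$$\theta(1-\theta)=\tfrac14\Lambda(\theta)+\tfrac14\Lambda(\theta)(1-\Lambda(\theta)),$$
and use the inclusion $\Lambda^n(\Theta)\subseteq\{0,1\}$.

The upper constraints of $P$ read $4^j\xi_j\le\Lambda(4^{j-1}\xi_{j-1})$. Hence the numbers $z_j=4^j\xi_j^+$ lie in $[0,1]$. They satisfy $z_j\le\Lambda(z_{j-1})$, since $\xi_j>0$ forces $\xi_{j-1}>0$.

We show by induction on $n$ that any such $z$ is a convex combination of the vectors $(\Lambda^j(\theta))_{j=0}^n$, $\theta\in\Theta$. For $n=0$, this is clear. For $n\ge1$, the point $z$ lies between $(\frac{z_1}2,z_1,\dots,z_n)$ and $(1-\frac{z_1}2,z_1,\dots,z_n)$. These are affine images of $(z_1,\dots,z_n)$, and the two affine maps send the orbit of $\theta$ to the orbits of $\frac\theta2$ and $1-\frac\theta2$. This completes the induction.

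Finally, $-1\le\sum_j\xi_j\le\sum_j\xi_j^+\le1$. □

The key point is that the oscillations of $\zeta$, although exponentially small, survive any perturbation of the objective whose $\ell_1$-norm is below an absolute constant.

**Lemma 4.2** *Let $3\le k\le n-2$ and $\|\eta\|_1\le2^{-6}$. Denote by $X(\theta)$ the set of feasible points that solve the problem*
$$\max\Big\{\sum_{j=0}^n(1+\eta_j)\xi_j:\ \xi\in P,\ \xi_0\le\theta\Big\} \tag{19}$$
*with error at most $4^{-k-3}$. Then there is an increasing sequence of $2^{k-3}+1$ values $\theta\in[\frac12,\frac34]$ such that $4^k\xi_k-\frac12$ has a constant nonzero sign on each of the sets $X(\theta)$, and these signs alternate.*

*Proof* Put $\varphi=\sum_j(1+\eta_j)\zeta_j$ and $\chi=\sum_j\eta_j\zeta_j$. On $\Theta$, we have $\varphi(\theta)=2\theta-\theta^2+\chi(\theta)$. For a piecewise linear function $f$, write $[f](\theta)=f'(\theta-)-f'(\theta+)$. The function $\zeta_j$ has slopes $\pm2^{-j}$ and $2^j-1$ breakpoints, all in $\Theta$. Therefore,
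$$|\chi'|\le2^{-6},\qquad\sum_{\theta}\big|[\chi](\theta)\big|\le2\|\eta\|_1\le2^{-5}. \tag{20}$$

*Step 1: most grid points are good.* Let $\psi$ be the piecewise linear interpolant of $\varphi(\theta)+\frac12\theta^2$ on $\Theta$. At the interior grid points, $[\psi]=2^{-n}+[\chi]$. Let $\bar\psi$ be the least concave majorant of $\psi$ on $[0,1]$. Call an interior grid point *good* if $\bar\psi=\psi$ there, and *bad* otherwise.

All breakpoints of $\bar\psi$ are good, and $[\bar\psi]\le[\psi]$ at every good point. Since the two functions agree at $0$ and $1$,
$$\sum_{\rm all}[\psi]=\psi'(0+)-\psi'(1-)\le\bar\psi'(0+)-\bar\psi'(1-)=\sum_{\rm good}[\bar\psi]\le\sum_{\rm good}[\psi].$$
Thus $\sum_{\rm bad}(2^{-n}+[\chi])\le0$. By (20), there are at most $2^{n-5}$ bad points.

*Step 2: at a good point, approximate solutions follow $\zeta$.* Let $\theta\le\frac34$ be good. Then $\psi$ lies below an affine function that touches it at $\theta$. Hence, for some $m$,
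$$\varphi(\theta')\le\varphi(\theta)+m(\theta'-\theta)-\tfrac12(\theta'-\theta)^2,\qquad\theta'\in\Theta. \tag{21}$$
By (20), $\varphi(1)-\varphi(\theta)\ge(1-\theta)^2-2^{-6}(1-\theta)>0$. So, taking $\theta'=1$, we see that $m\ge0$.

Let $\xi\in X(\theta)$. By Lemma 4.1, $\xi^+$ is a convex combination $\sum_i\lambda_i\zeta(\theta_i)$ with $\theta_i\in\Theta$, and $\sum_i\lambda_i\theta_i=\xi_0\le\theta$. The point $\zeta(\theta)$ is feasible in (19), and the weights $1+\eta_j$ are positive. Therefore, by (21),
$$\varphi(\theta)-4^{-k-3}\le\sum_j(1+\eta_j)\xi_j\le\sum_i\lambda_i\varphi(\theta_i)\le\varphi(\theta)-\tfrac12\sum_i\lambda_i(\theta_i-\theta)^2.$$
Since $\Lambda^k$ is Lipschitz continuous with constant $2^k$, we obtain
$$|4^k\xi_k^+-\Lambda^k(\theta)|\le2^k\sum_i\lambda_i|\theta_i-\theta|\le2^k\sqrt{2\cdot4^{-k-3}}<\tfrac14.$$
So $4^k\xi_k>\frac12$ if $\Lambda^k(\theta)\ge\frac34$, and $4^k\xi_k<\frac12$ if $\Lambda^k(\theta)\le\frac14$.

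*Step 3: counting.* Divide $[\frac12,\frac34)$ into $2^{k-2}$ half-open intervals of length $2^{-k}$. In each interval, consider the first and the last half-open quarter. On one of them $\Lambda^k\le\frac14$, and on the other $\Lambda^k\ge\frac34$.

Each quarter contains $2^{n-k-2}$ grid points. By Step 1, at most $2^{k-3}$ quarters contain no good point. Hence at least $2^{k-3}$ intervals contain good points in both quarters. By Step 2, each of these intervals gives a change of sign. □

### 4.2 The Square Root of $\kappa_0$ at Every Starting Point

Our variables are $x=(v,y)$ with $v\in\mathbb R$ and $y=(y',y'')\in\mathbb R^d\times\mathbb R^d$. The objective is $v$.

Put $\bar\xi=(\frac18,-\frac3{4n},\dots,-\frac3{4n})\in\mathbb R^d$. For $\theta\ge0$, define
$$K(\theta)=\Big\{y:\quad\xi=\bar\xi+y''\in P,\quad\xi_0\le\tfrac14+\theta,\quad\|y'\|_\infty\le64\Big(2+\sum_j\xi_j\Big)\Big\}.$$
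The polytope $P$ contains the box $[0,\frac14]\times[-\frac1n,-\frac1{2n}]^n$. Together with Lemma 4.1, this gives
$$\tfrac1{4n}B\subseteq K(\theta)\subseteq192B. \tag{22}$$

Stretching a polytope is a known way to make many of its projections similar (see [6]). Here, the last constraint of $K(\theta)$ turns every linear form dominated by its $y'$-part into a small perturbation of $\sum_j\xi_j$. For the remaining forms, we use the set $\tilde K(\theta)$, obtained from $K(\theta)$ by interchanging $y'$ and $y''$. We place it at smaller values of the gap. Let
$$\mu=\frac{2^{-11}}n,\qquad\tau=\frac{\mu^2}2,\qquad\epsilon_n=\frac\tau3,\qquad S(v)=\mu\Big(1+\frac v\tau\Big)\tilde K\Big(\frac v{\tau+v}\Big),$$
and define
$$Q_n=\{(v,y):\ v\ge0,\ y\in K(v)\cap S(v)\}.$$

If $\tilde K(\theta)=\{y:Ay\le b+\theta b'\}$, then $y\in S(v)$ means that $Ay\le\mu b+\frac{\mu v}\tau(b+b')$. Hence $Q_n\subset\mathbb R^{2n+3}$ is given by $10n+11$ linear inequalities, whose coefficients are rational numbers with $O(n)$ bits. The optimal value is zero. The sets $K(v)$ and $S(v)$ grow with $v$, so $(1,0)$ is a recession direction.

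Denote $Q_n(v)=K(v)\cap S(v)$. By (22), $S(v)\supseteq256B$ for $v\ge\frac14$, and $S(v)\subseteq\frac3{16n}B$ for $v\le\tau$. Therefore,
$$Q_n(v)=K(v)\ \text{ for } v\ge\tfrac14,\qquad Q_n(v)=S(v)\ \text{ for } v\le\tau, \tag{23}$$
and
$$\tfrac\mu{4n}B\subseteq Q_n(v)\subseteq192B,\qquad v\ge0. \tag{24}$$

From now on, $s=(s',s'')=\nabla_yF(x_0)$.

**Lemma 4.3** *Let $Q\subseteq Q_n$ contain the origin and coincide with $Q_n$ for $v\ge\epsilon_n$. Suppose that $3\le k\le n-2$ and*
$$\|s\|_1\ge2^{13}\,4^k\,n\rho. \tag{25}$$
*Then every $(N,p)$-curve in $\mathcal N_\sigma$ descending from $1$ to $\epsilon_n$ has $Np\ge2^{k-3}$.*

*Proof* Assume first that $\|s'\|_1\ge\|s''\|_1$. Put $\eta=s''/(64\|s'\|_1)$, so that $\|\eta\|_1\le2^{-6}$. For a fixed feasible $\xi=\bar\xi+y''$, the maximum of $\langle s,y\rangle$ over the vectors $y'$ allowed in $K(\theta)$ equals
$$64\|s'\|_1\sum_j(1+\eta_j)\xi_j+\text{const}.$$

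Let $(v,y)\in\mathcal N_\sigma$ and $v\in[\frac14,\frac12]$. By (10) and (23), $y$ maximizes $\langle s,\cdot\rangle$ on $K(v)$ with error at most $2\rho$. Hence $\xi=\bar\xi+y''$ solves problem (19) for $\theta=\frac14+v$ with error at most
$$\frac{2\rho}{64\|s'\|_1}\le\frac\rho{16\|s\|_1}\le4^{-k-3}.$$
The claim follows from Lemmas 4.2 and 2.3 with $\ell=\pm(4^k\xi_k-\frac12)$.

Assume now that $\|s''\|_1>\|s'\|_1$, and put $\eta=s'/(64\|s''\|_1)$. Let $(v,y)\in\mathcal N_\sigma$ and $v\in[\frac\tau3,\tau]$. Then $\frac v{\tau+v}$ ranges over $[\frac14,\frac12]$. By (10) and (23), the point $\hat y=y/(\mu(1+v/\tau))$ maximizes $\langle s,\cdot\rangle$ on $\tilde K(\frac v{\tau+v})$ with error at most $2\rho/\mu$. So $\xi=\bar\xi+\hat y'$ solves (19) for $\theta=\frac14+\frac v{\tau+v}$ with error at most
$$\frac\rho{16\mu\|s\|_1}=\frac{2^7n\rho}{\|s\|_1}\le4^{-k-3}.$$
We conclude as before, using the function $\ell=\pm(1+\frac v\tau)(4^k\xi_k-\frac12)$, which is affine in $(v,y)$. □

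**Theorem 4.1** *Let $F$ be any proper $\varkappa$-set-limited function for $Q_n$, let $x_0$ be any interior point, and let $\sigma\ge0$. Then every $(N,p)$-curve in $\mathcal N_\sigma$ descending from $1$ to $\epsilon_n=2^{-23}/(3n^2)$ satisfies*
$$Np\ \ge\ 2^{-15}\min\Big\{2^n,\ \sqrt{\frac{\kappa_0}{n(\varkappa+\sigma)}}\Big\}. \tag{26}$$
*In particular, if $v(x_0)\ge1$, then (26) with $p=\sigma=1$ bounds from below the number of iterations that method (7) needs to reach the gap $\epsilon_n$.*

*Proof* Since $(1,0)$ is a recession direction, $\partial_vF(x_0)\le0$. By (24), $\kappa_0\le2\varkappa+384\|s\|_1$. We need only the weaker inequality
$$\kappa_0\le769\,n\rho+384\|s\|_1. \tag{27}$$

Denote the minimum in (26) by $M$. If $M\le2^{15}$, the claim is trivial, since $Np\ge1$. Otherwise, choose the integer $k$ with $2^{k+11}\le M<2^{k+12}$. Then $4\le k\le n-11$ and $\kappa_0\ge2^{22}4^kn\rho$. In particular, $769n\rho\le\kappa_0/4$, and (27) gives $\|s\|_1\ge\kappa_0/512$. So (25) holds, and Lemma 4.3 yields $Np\ge2^{k-3}>2^{-15}M$.

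The last statement follows from Lemma 2.1. □

The same proof applies if we add the constraints $\|y\|_\infty\le192v/\epsilon_n$, which make the minimum unique and sharp. Thus, the asymptotic approach to the central path, established in [11] for sharp minima, does not prevent the bound (26).

The expensive starting points can also be described without reference to $F$.

**Corollary 4.1** *Let $x_0=(v_0,(1-\delta)\bar y)$, where $v_0\ge1$, $0<\delta<1$, and $\bar y$ is any boundary point of $Q_n(v_0)$. Then (26) holds with $\kappa_0$ replaced by $1/\delta$.*

*Proof* Let $\phi(\lambda)=F(v_0,\lambda\bar y)$. By (22) and (23), $-\bar y/(768n)\in Q_n(v_0)$. So (2) gives $\phi'(0)\ge-768n\varkappa$. By (6), $\phi''(\lambda)\ge(1-\lambda)^{-2}$. Hence
$$192\|s\|_1\ge\langle s,\bar y\rangle=\phi'(1-\delta)\ge\tfrac1\delta-1-768n\varkappa.$$
Thus $1/\delta$ satisfies (27), which is the only property of $\kappa_0$ used in the proof of Theorem 4.1. □

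For example, take $\bar y=(88,0,\dots,0)$ and $x_0=(1,\,88(1-4^{-n}),\,0,\dots,0)$. From this point, method (7) needs at least $2^{n-15}/\sqrt{n(\varkappa+1)}$ iterations, whichever function $F$ is used. The problem, the starting point and the accuracy have descriptions of length polynomial in $n$. Therefore, no choice of functions with polynomially bounded $\varkappa$ makes the greedy method polynomial-time from arbitrary starting points.

### 4.3 A Linear Program Without Good Starting Points

It remains to deal with the starting points for which $s$ is of moderate size. On sufficiently small sections of the feasible set, such a deviation is negligible, and (11) applies. At this scale, we insert a variant of the recursion of Allamigeon, Benchimol, Gaubert and Joswig [2].

**Theorem 4.2** *For every $n\ge5$ and $\bar\rho\ge1$, there exist $\epsilon>0$ and a polyhedron $Q\subset\mathbb R^{2n+3}$, given by $15n+16$ inequalities, with the following property for the objective $v$. Let $F$ be any proper $\varkappa$-set-limited function for $Q$, let $\varkappa+\sigma\le\bar\rho$, and let $x_0$ be any interior point. Then every $(N,p)$-curve in $\mathcal N_\sigma$ descending from $1$ to $\epsilon$ satisfies*
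$$Np\ge2^{n-5}.$$

*Proof* *Step 1: the third block.* Fix an integer $R>\max\{2^d,e^{\bar\rho+3}\}$, and put $R_j=R^{2^{d-j}}$. For $\theta\ge0$, let $G(\theta)$ be the set of nonnegative vectors $(a_1,b_1,\dots,a_d,b_d)$ such that
$$a_j\le R_j\min\{a_{j-1},b_{j-1}\},\qquad b_j\le\frac{a_{j-1}+b_{j-1}}{2R_j},\qquad j=1,\dots,d, \tag{28}$$
where $a_0=\theta$ and $b_0=\frac12(1+\theta)$. The right-hand sides are monotone. Hence $G(\theta)$ has a coordinatewise largest point $(\bar a_j,\bar b_j)_j$, defined by the equalities in (28).

For $\theta>0$, the ratios $r_j=\bar a_j/\bar b_j$ are continuous in $\theta$. They satisfy $r_0=\frac{2\theta}{1+\theta}$ and
$$r_j=2R_j^2\,\frac{\min\{r_{j-1},1\}}{1+r_{j-1}}\le2R_j^2\min\{r_{j-1},r_{j-1}^{-1}\}. \tag{29}$$
Call $\theta$ *$j$-high* if $r_j=R_j^2$, and *$j$-low* if $r_j\le2^jR_j^{-2}$. The latter bound is less than $1/R$.

The value $\theta=1$ is 1-high, and $\theta_*=\frac12R_1^{-4}$ is 1-low. Since $R_{j-1}=R_j^2$, inequality (29) shows that every $(j-1)$-high or $(j-1)$-low value is $j$-low. Between a $(j-1)$-high and a $(j-1)$-low value, there is a value with $r_{j-1}=1$, and it is $j$-high. So the number of alternations doubles at each step. Thus, $[\theta_*,1]$ contains an increasing sequence of $2^n+1$ values at which, alternately,
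$$\bar a_d>R\,\bar b_d\qquad\text{and}\qquad\bar b_d>R\,\bar a_d. \tag{30}$$

*Step 2: the polyhedron.* Let $G_\infty$ be the set of nonnegative solutions of (28) with $a_0=1$ and $b_0=\frac12$. It has nonempty interior, so $\bar g+hB\subseteq G_\infty$ for some $\bar g$ and $h>0$. Since $\theta G_\infty\subseteq G(\theta)$, we have $\theta hB\subseteq G(\theta)-\theta\bar g$.

Put $s_*=2^{13}4^{n-2}n\bar\rho$. The sets $G(\theta)$ are uniformly bounded for $\theta\le1$. So we can choose $\mu_1>0$ such that
$$\mu_1(G(\theta)-\theta\bar g)\subseteq\min\Big\{\frac\mu{4n},\frac1{2s_*}\Big\}B,\qquad0\le\theta\le1. \tag{31}$$
Then choose $\tau_1\in(0,\epsilon_n)$ such that $\mu_1h\epsilon_n/\tau_1\ge192$. Define
$$Q=\Big\{(v,y)\in Q_n:\ \frac y{\mu_1}+\frac v{\tau_1}\bar g\in G\Big(\frac v{\tau_1}\Big)\Big\},\qquad\epsilon=\tau_1\theta_*.$$
We have added $5n+5$ linear inequalities, and the origin remains feasible. By (24), the new inequalities are redundant for $v\ge\epsilon_n$. By (24) and (31), for $v=\tau_1\theta$ with $\theta\le1$, the section of $Q$ is exactly $\mu_1(G(\theta)-\theta\bar g)$. We regard $a_d$ and $b_d$ as affine functions of $(v,y)$. They are nonnegative on $Q$.

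*Step 3: the two cases.* If $\|s\|_1\ge s_*$, then Lemma 4.3 with $k=n-2$ gives $Np\ge2^{n-5}$.

Let $\|s\|_1<s_*$. Take $x\in\mathcal N_\sigma$ with $v(x)=\tau_1\theta$, where $\theta\in[\theta_*,1]$. Let $z\in Q$ be the point with the same gap that corresponds to the largest point of $G(\theta)$. By (31), $|\langle\nabla F(x_0),z-x\rangle|\le1$. Hence (11) gives
$$\bar a_d/R<a_d(x)\le\bar a_d,\qquad\bar b_d/R<b_d(x)\le\bar b_d.$$
By (30), the function $a_d-b_d$ has alternating strict signs on $2^n+1$ successive sections of $\mathcal N_\sigma$. By Lemma 2.3, $Np\ge2^n$. □

For $\bar\rho\ge15n+16+\sigma$, Theorem 4.2 covers the logarithmic barrier and every barrier with a smaller parameter. The case $s=0$ corresponds to the central path. As in [2, 3], the length of the data and the value $\ln(1/\epsilon)$ are exponential in $n$. For polynomially bounded $\varkappa$, the latter is unavoidable: the minimizer of $F$ on the section $v=1$ has $\kappa_0\le2\varkappa$, and Theorem 3.1 applies to it.

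## References

1. Adler, I., Monteiro, R.D.C.: Limiting behavior of the affine scaling continuous trajectories for linear programming problems. Math. Program. **50**, 29–51 (1991)
2. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**(1), 140–178 (2018)
3. Allamigeon, X., Gaubert, S., Vandame, N.: No self-concordant barrier interior point method is strongly polynomial. In: Proceedings of STOC (2022). arXiv:2201.02186
4. Beach, B., Hildebrand, R., Huchette, J.: Compact mixed-integer programming formulations in quadratic optimization. J. Glob. Optim. **84**, 869–912 (2022)
5. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**(2), 193–205 (2001)
6. Black, A.E.: Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886 (2024)
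7. Black, A.E., Xue, L.: Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628 (2026)
8. Dvurechensky, P., Nesterov, Yu.: Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022 (2024)
9. Megiddo, N., Shub, M.: Boundary behavior of interior point algorithms in linear programming. Math. Oper. Res. **14**(1), 97–146 (1989)
10. Nesterov, Yu.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004). (The barrier in the proof of Theorem 3.2 is from Sect. 4.3.5 of this book; the citation "[12, Sect. 4.3.5]" there uses its number in the bibliography of [11].)
11. Nesterov, Yu.: Set-limited functions and polynomial-time interior-point methods. J. Optim. Theory Appl. (2023). https://doi.org/10.1007/s10957-023-02163-x
12. Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Netw. **94**, 103–114 (2017)
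13. Zong, M., Lee, Y.T., Yue, M.-C.: Short-step methods are not strongly polynomial-time. arXiv:2201.02768 (2022)
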